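# The Accuracy–Interpretability Trade-off through the Lens of Pseudorandomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainability queries are known to be hard for neural networks and easy for some simpler models. This leaves open whether another class of models, perhaps one not yet invented, could be easy to query and still nearly as accurate as neural networks. We show that for counting queries no such class exists. Assuming a pseudorandom generator with security $2^{m^\alpha}$ for some $\alpha>2/3$, we construct a task that polynomial-size ReLU networks solve exactly, while polynomial-size models from *any* class with tractable counting of completions have accuracy $1/2+n^{-\omega(1)}$ on uniformly random inputs. With an exponentially secure generator, this remains true for counting up to any negligible additive error. For exact SHAP scores, one-way functions suffice. In contrast, minimum changes and minimum sufficient reasons can be made tractable for every network at an arbitrarily small constant loss of accuracy. Finally, assuming local generators, we prove a separation between networks with one and with two hidden layers.

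## 1 Introduction

Imagine a regulator who lets a lender use any model, provided that a rejected applicant can promptly obtain exact answers to the following questions.

1. *How few of my features would have to change for me to be accepted?*
2. *What is a smallest set of my features that already forces the rejection?*
3. *What fraction of the profiles that share these features with mine are accepted?*

Barceló, Monet, Pérez and Subercaseaux [1] proposed to measure the interpretability of a class of models by the complexity of such queries. They proved that all three are intractable for multilayer perceptrons (MLPs), so the lender cannot simply deploy its network.

But the lender does not need that particular network. It needs some model that is almost as accurate and for which the queries are easy. Worst-case hardness does not rule this out. In the reductions of [1], for example, the answer may hinge on one input among $2^n$, and changing the model there costs essentially no accuracy. The question that matters to the lender is the much debated one [8, 17] of whether interpretability must be paid for in accuracy. To answer it, one has to reason about all possible classes of models at once.

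**Our contributions.** We formalize this question (Section 2) and answer it for each query studied in [1] (Section 3). Our main result concerns the third query. Under a generic cryptographic assumption, there is one task, solved perfectly by small MLPs, on which every class with tractable counting does only negligibly better than a coin toss. Nothing is assumed about the structure of the class, and its models may take unlimited time to find. The conclusion extends to SHAP scores under a weaker assumption. The first two queries behave in the opposite way: they can be made tractable almost for free.

The main technical ingredient (Section 4) is a continuation principle. If a bounded function has a noticeable mean on slightly biased inputs, then its averages over random subcubes of much smaller bias cannot almost all vanish. This lets us extract a hard computation from the counts of a model that is wrong on nearly half of the inputs. Section 5 considers the number of layers, and Section 6 discusses earlier work and limitations. The body contains proof sketches, and the appendix contains complete proofs.

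## 2 A framework to measure the price of interpretability

**Models and instances.** We write Boolean values as $\pm1$, so a model is a function $g:\{\pm1\}^n\to\{\pm1\}$. A *partial instance* is a vector $\rho\in\{-1,0,1\}^n$, where $0$ means undefined. Its *completions* replace each $0$ by a sign. For $h:\{\pm1\}^n\to\mathbb R$, let $\tilde h$ be the multilinear polynomial that agrees with $h$. For $\mu\in[-1,1]^n$, the value $\tilde h(\mu)$ is the mean of $h$ when the features are independent with means $\mu_i$. In particular, $\tilde h(\rho)$ is the average of $h$ over the completions of $\rho$. Logarithms are in base 2.

**Classes and tasks.** A *class of models* is any set of strings describing models, such that a model can be evaluated in polynomial time from its description. The size of a model is the length of its description, which we take to be at least $n$. A query is *tractable* for a class if it can be answered in polynomial time on that class. A *task* is a sequence of functions $f_n:\{\pm1\}^n\to\{\pm1\}$. Expectations are uniform unless stated otherwise, so the accuracy of $g$ on $f$ is $(1+\mathbb E[fg])/2$. A quantity is *negligible* if its absolute value is $n^{-\omega(1)}$.

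**Definition 1.** A task $(f_n)$ *resists* a query $Q$ if $\mathbb E[f_ng_n]$ is negligible for every class $\mathcal C$ for which $Q$ is tractable and every sequence $g_n\in\mathcal C$ of polynomial size.

**Assumptions.** If $\mathrm{FP}=\#\mathrm P$, counting is tractable for MLPs themselves, so a hardness assumption is needed. A *generator* is a polynomial-time map $G:\{0,1\}^m\to\{0,1\}^{\ell(m)}$ with $\ell(m)>m$. It is *$s(m)$-secure* if, for all large $m$, no circuit of size $s(m)$ distinguishes $G(z)$ from a uniform string with advantage $1/s(m)$. It is *polynomially secure* if it is $m^c$-secure for every $c$. We use two standard facts.

- Polynomially secure generators exist if there are one-way functions secure against polynomial-size circuits [12].
- An $s(m)$-secure generator yields an $s(m)/\mathrm{poly}(m)$-secure generator of any polynomial output length [9, Section 3.3].

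## 3 Instantiating the framework and main results

### 3.1 Specific models

As in [1], an MLP has rational weights, ReLU activations in its hidden layers and a threshold at its output. A *perceptron* has no hidden layer. Every Boolean circuit can be turned into an equivalent MLP in polynomial time [1, Appendix A].

### 3.2 Specific queries

A *sufficient reason* for an instance $x$ is a partial instance that has $x$ as a completion and on whose completions $g$ is constant. The following queries come from [1].

- **MinimumChangeRequired (MCR).** Given $g,x,k$, can the label of $x$ be changed by flipping at most $k$ features?
- **MinimumSufficientReason (MSR).** Given $g,x,k$, does $x$ have a sufficient reason with at most $k$ defined features?
- **CheckSufficientReason (CSR).** Given $g,x,\rho$, is $\rho$ a sufficient reason for $x$?
- **CountCompletions (CC).** Given $g,\rho$, count the positive completions of $\rho$. Equivalently, compute $\tilde g(\rho)$.

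We also consider one weaker and two stronger forms of counting.

- **$\mathrm{CC}_\eta$.** Given $g,\rho$, compute $\tilde g(\rho)$ up to additive error $\eta(n)$.
- **WeightedCountCompletions (WCC).** Given $g$ and a rational $\mu\in[-1,1]^n$, compute $\tilde g(\mu)$.
- **SHAP.** Given $g,x,\mu$, compute the Shapley values of the game $S\mapsto\tilde g(x_S,\mu_{[n]\setminus S})$.

The Shapley values sum to $g(x)-\tilde g(\mu)$, so WCC reduces to SHAP. The converse reduction also holds [18].

### 3.3 Main trade-off theorems

**Theorem 2.** *If there is a $2^{m^\alpha}$-secure generator for some $\alpha>2/3$, then some task computed by polynomial-size MLPs resists CC. If there is a $2^{\delta m}$-secure generator for some $\delta>0$, then for every negligible $\eta$ some task computed by polynomial-size MLPs resists $\mathrm{CC}_\eta$.*

Sampling achieves any inverse-polynomial error for every class of models. The second statement therefore says that the trade-off begins as soon as one asks for more precision than sampling gives.

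**Theorem 3.** *If one-way functions secure against polynomial-size circuits exist, then some task computed by polynomial-size MLPs resists WCC and SHAP.*

The proofs of both theorems also cover models with values in $[-1,1]$, and queries answered by randomized algorithms or polynomial-size circuits. The remaining queries force no trade-off of this kind.

**Theorem 4.** *For every $\varepsilon>0$ there is a class $\mathcal C_\varepsilon$ with two properties. First, MCR, MSR and CSR are tractable for $\mathcal C_\varepsilon$, and the number of positive completions has a fully polynomial randomized approximation scheme (FPRAS). Second, for every MLP $f$ and every input distribution, some $g\in\mathcal C_\varepsilon$ of size $O(|f|)$ disagrees with $f$ with probability at most $\varepsilon$.*

## 4 The price of explainability queries

| Query required to be tractable | Accuracy on the hardest MLP task | Assumption |
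|---|---|---|
| MCR, MSR, CSR, and CC by an FPRAS | at least $1-\varepsilon$ | none |
| $\mathrm{CC}_\eta$, with $\eta$ negligible | $1/2+n^{-\omega(1)}$ | $2^{\delta m}$-secure generator |
| CC | $1/2+n^{-\omega(1)}$ | $2^{m^\alpha}$-secure generator, $\alpha>2/3$ |
| WCC or SHAP | $1/2+n^{-\omega(1)}$ | one-way functions |

*Table 1: Summary of the results.*

The propositions in this section are unconditional. In them, a *test* is an algorithm that receives a string, asks queries about a function $g$, and accepts or rejects. It may use advice that depends on $g$. Its advice and running time are polynomial in the number of features and the length of the answers. Theorems 2 and 3 are deduced in Appendix D.

### 4.1 The price of WeightedCountCompletions

We begin with the simpler reduction, which shows the main idea. Here we regard seeds as sign vectors.

**Proposition 5.** *Let $G:\{\pm1\}^m\to\{0,1\}^\ell$ with $\ell\ge m+2m\log(20m)$. For $x\in\{\pm1\}^\ell$ and $z\in\{\pm1\}^m$, put*
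$$f(x,z)=\prod_{j:\,G(z)_j=1}x_j .$$
*Suppose that $g$ takes values in $[-1,1]$ and $|\mathbb E[fg]|\ge2\varepsilon$, where $\varepsilon\ge2^{-m}$. Then a test with WCC queries about $g$ accepts $G(z)$ with probability at least $\varepsilon/2$, and a uniform string with probability at most $2^{-m}$.*

*Proof sketch.* Let $h_a(z)$ be the Fourier coefficient of $g(\cdot,z)$ at $a$. For many $z$, the value $h_{G(z)}(z)$ is large. A multilinear polynomial that is large somewhere is not too small at a random point $w$. Thus $\tilde h_{G(z)}(w)$ is not too small, although $w$ was chosen without knowing $z$. By Parseval's identity, few strings $a$ have this property. WCC queries compute $\tilde h_a(w)$. ∎

### 4.2 The price of CountCompletions

The query CC evaluates $\tilde g$ only on $\{-1,0,1\}^n$. It is strictly weaker than WCC unless $\mathrm{FP}=\#\mathrm P$ [4], and the argument above breaks in two places.

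First, a Fourier coefficient of degree $k$ now costs $2^k$ queries. We handle this by writing the output of $G$ as a few symbols over a large alphabet.

Second, a polynomial can be large at one vertex and vanish on almost all of $\{-1,0,1\}^n$. The errors of $g$ might thus cancel the signal in nearly every count. We prevent this by encoding the seed as a small bias on many features and using the next proposition.

Throughout this subsection and Appendices B and C, $b$ is a sufficiently large integer, $d$ is an integer with $2\le d\le\sqrt b/\log b$, and
$$m=bd,\qquad \gamma=2^{-b},\qquad \Delta=75m,\qquad \tau=(6d)^{-\Delta},\qquad \mathcal T=\Big\{\frac{j}{d\Delta}:j=0,\dots,\Delta\Big\}.$$
Let $R_t$ be the distribution on partial instances in which each feature, independently, is undefined with probability $1-\gamma$ and is otherwise a random sign with mean $t$.

**Proposition 6.** *Let $h:\{\pm1\}^L\to[-1,1]$ with $\gamma^2L\le3m$. If $|\tilde h(\gamma,\dots,\gamma)|\ge\varepsilon\ge2^{-m}$, then for some $t\in\mathcal T$,*
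$$\Pr_{\rho\sim R_t}\big[\,|\tilde h(\rho)|\ge\tau\,\big]\ge\varepsilon2^{-b}.$$

*Proof sketch.* Fix the set of defined features. The mean of $\tilde h(\rho)$ is then a polynomial in $t$, and a second-moment bound shows that its coefficients usually decay geometrically. If it is large at $t=1$, interpolation shows that it is at least $2\tau$ in absolute value at some $t\in\mathcal T$. This alone would give a probability of about $\tau$, which is useless. However, so few features are defined that $\tilde h(\rho)$ is very close to a low-degree polynomial in their signs. Hypercontractivity then raises the probability to $\tau^{O(1/b)}$. ∎

**Proposition 7.** *Let $k=\lceil(m+2+2\log(1/\tau))/b\rceil$, and let $G:\{0,1\}^m\to\{0,1\}^{kb}$ have a circuit of size $S$. There is an MLP $f$ with at most $2^{8b}$ features and size $\mathrm{poly}(2^b,S)$ that has the following property. Suppose that $g$ takes values in $[-1,1]$ and $|\mathbb E[fg]|\ge5\varepsilon$, where $\varepsilon\ge2^{-m}$. Then a test with $\mathrm{CC}_{\tau/4}$ queries about $g$ accepts $G(z)$ with probability at least $\varepsilon^22^{-7b}$, and a uniform string with probability at most $2^{-m}$.*

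*Proof sketch.* Split the seed into $d$ symbols. Each symbol is encoded by giving bias $\gamma$ to one block of features among $2^b$. The blocks are just long enough for the biased one to be recognized. This makes the planted distribution polynomially dense in the uniform one, apart from a small error. Taking the product of polynomially many copies then transfers any correlation under the uniform distribution to the planted distribution. Finally, Proposition 6 supplies a partial instance that plays the role of $w$ in Proposition 5. ∎

### 4.3 The price of the remaining queries

Let $\mathrm{wt}(x)$ be the number of features of $x$ equal to $1$. For an MLP $f$, an integer $p\ge2$ and a residue $r$ modulo $p$, define $f_{p,r}(x)$ to be $1$ if $\mathrm{wt}(x)\equiv r$, to be $-1$ if $\mathrm{wt}(x)\equiv r+1$, and to be $f(x)$ otherwise. The following elementary fact gives Theorem 4.

**Proposition 8.** *Fix $p\ge 2$. For the class of models $f_{p,r}$, the queries MCR, MSR and CSR are tractable, and the number of positive completions has an FPRAS. For every $f$ and every distribution, some $r$ satisfies $\Pr[f_{p,r}\ne f]\le1/p$.*

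The explanations of $f_{p,r}$ mostly reflect the inserted errors. Thus tractability of these queries does not, by itself, show that a class is interpretable in a useful sense.

## 5 Results for MLPs in terms of number of layers

In [1], shallow and deep MLPs with small weights are separated under the assumption that the $\mathrm W(\mathsf{Maj})$-hierarchy is strict. Our framework gives a separation of a different kind.

For perceptrons with integer weights written in unary, every query of Section 3.2 is tractable. This is shown in [1] for MCR, MSR, CSR and CC. Dynamic programming over partial sums also gives WCC, and hence SHAP [18]. Such perceptrons always capture part of a small-weight network with one hidden layer.

**Proposition 9.** *Let $f$ be an MLP with one hidden layer, at most $S$ neurons including inputs, and integer weights and biases of absolute value at most $W\ge1$. For every input distribution there is a perceptron $g$, with integer weights and bias of absolute value at most $3SW$, such that $\mathbb E[fg]\ge1/(5S^2W^2)$.*

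A generator is *local* if each output bit depends on a bounded number of seed bits. The assumption below is a standard one in cryptography; see, for instance, [14].

**Proposition 10.** *Suppose that there is a polynomially secure local generator of output length $m^{1+\delta}$ for some $\delta>0$. Then some task computed by MLPs with two hidden layers, $O(n)$ neurons, and integer weights and biases of absolute value $O(n)$ resists WCC and SHAP.*

Thus one hidden layer always leaves an inverse-polynomial advantage to a model with tractable SHAP scores. Two hidden layers can deny this advantage to every such class.

## 6 Discussion and concluding remarks

**Related work.** The program of [1] has been extended to other classes, such as ensembles [2], and to other queries, such as SHAP [18]. These works determine the complexity of a query for a given class. Dziugaite, Ben-David and Roy [8] treat the set of interpretable models as given, and study the statistical effects of restricting a learner to it.

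The closest results come from knowledge compilation. It is classical that circuits cannot be compiled *exactly*, in polynomial size, into a language with tractable counting under partial assignments, unless the polynomial hierarchy collapses; see [6]. For approximation under the uniform distribution, Bollig, Sauerhoff and Wegener [3] and de Colnet and Mengel [7] prove unconditional exponential lower bounds for restricted branching programs and d-DNNFs, respectively. Their proofs rely on the rectangle structure of those languages. Broadrick et al. [4] show that tractable counting extends beyond the known circuit languages unless $\mathrm{FP}=\#\mathrm P$, and they point to the possibility of more expressive tractable models. Theorem 2 limits all such models.

Leland and Choi [15] also treat arbitrary tractable classes. They show that approximating a distribution in total variation by a model with tractable marginals is NP-hard. Their hard distributions may live on an exponentially small part of the cube, in which case a constant classifier is almost perfect. To our knowledge, no earlier result bounds the uniform-distribution accuracy of every class with tractable counting.

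Several of our tools are borrowed. The task in Proposition 5 is an inner product in the style of Goldreich and Levin [10], and bounding a list by Parseval's identity is familiar from that setting. The passage to the uniform distribution adapts the derivation of Yao's XOR lemma from a dense hard distribution [13]. Combining hypercontractivity with the Paley–Zygmund inequality is standard [16]. Proposition 9 combines the discriminator lemma [11] with the expansion of a ReLU into thresholds used in [1]. Pseudorandom functions that support aggregation over subcubes are studied in [5].

**Limitations.** Our tasks are artificial and the constants in Proposition 7 are large. The results rule out a universal guarantee, but they are compatible with the view that interpretable models are competitive on many real datasets [17]. We do not know whether one-way functions suffice for CC, or whether the exponent $2/3$ can be lowered. The running times in Theorem 4 have exponent $O(1/\varepsilon)$, so that theorem says nothing about a vanishing loss. Finally, Section 5 separates only the first two depths.

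## 7 Broader impact

This work is theoretical. It suggests care when a requirement of interpretability is phrased as tractability of a query: some such requirements can be met vacuously, while others can exclude every accurate model of reasonable size.

# Appendix

Appendices A, B and C prove Propositions 5, 6 and 7. Appendix D deduces Theorems 2 and 3. Appendices E and F prove Propositions 8 to 10. We repeatedly use the following fact:
$$\text{if } |Z|\le1 \text{ and } |\mathbb EZ|\ge2\varepsilon, \text{ then } \Pr[\,|Z|\ge\varepsilon\,]\ge\varepsilon. \tag{1}$$

## Appendix A. Proof of Proposition 5

For $a\in\{0,1\}^\ell$, put $h_a(z)=\mathbb E_x\big[g(x,z)\prod_{j:a_j=1}x_j\big]$. Then $\mathbb E[fg]=\mathbb E_z\,h_{G(z)}(z)$. By (1), at least an $\varepsilon$ fraction of the seeds satisfy $|h_{G(z)}(z)|\ge\varepsilon$. Fix such a seed.

Let $\Gamma=\{j/(2m):j=1,\dots,2m\}$. Suppose that an affine function of one variable has absolute value at least $v$ at $1$ or at $-1$. Then its absolute value is below $v/(10m)$ at no more than one point of $\Gamma$. Indeed, two such points would force its slope to be less than $2v/5$ in absolute value. The function would then be less than $v/10+4v/5<v$ in absolute value on all of $[-1,1]$.

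Replace the coordinates of $z$, one at a time, by independent uniform elements of $\Gamma$, and call the result $w$. Each step loses a factor of more than $10m$ with probability at most $1/(2m)$. So with probability at least $1/2$,
$$|\tilde h_{G(z)}(w)|\ge\varepsilon(10m)^{-m}\ge(20m)^{-m}.$$
Since $w$ is independent of $z$, some fixed $w$ satisfies this for at least an $\varepsilon/2$ fraction of all seeds.

The test has this $w$ as advice and accepts $a$ if $|\tilde h_a(w)|\ge(20m)^{-m}$. The numbers $\tilde h_a(w)$ are the Fourier coefficients of $x\mapsto\tilde g(x,w)$, which takes values in $[-1,1]$. Their squares therefore sum to at most $1$. Hence the test accepts at most $(20m)^{2m}\le2^{\ell-m}$ strings.

Finally, $\tilde h_a(w)$ is the coefficient of $s^{|a|}$ in the polynomial
$$s\mapsto\tilde g(sa,w)=\sum_{a'\le a}\tilde h_{a'}(w)\,s^{|a'|},$$
where $|a|$ is the number of ones in $a$ and the order is coordinatewise. The test obtains it by interpolation from the WCC queries at $s=0,1/\ell,\dots,1$. ∎

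## Appendix B. Proof of Proposition 6

We need a second-moment bound.

**Lemma 11.** *Let $h:\{\pm1\}^L\to[-1,1]$. Let $X_1,\dots,X_L$ be independent, identically distributed complex variables with $|\mathbb EX_i|\le\mu$ and $\mathbb E|X_i|^2\le1/2$. Then $\mathbb E|\tilde h(X)|^2\le\exp(2\mu^2L)$.*

*Proof.* Let $A$ be the $2\times2$ Gram matrix of the variables $1$ and $X_1$. By independence, the Gram matrix of the monomials $\prod_{i\in I}X_i$ is $A^{\otimes L}$. The coefficient vector of $\tilde h$ has Euclidean norm at most $1$, so $\mathbb E|\tilde h(X)|^2\le\|A\|^L$. The Hermitian matrix $(1+2\mu^2)\mathrm{Id}-A$ has diagonal entries $2\mu^2$ and at least $1/2$, and off-diagonal entries of modulus at most $\mu$. It is therefore positive semidefinite, and $\|A\|\le1+2\mu^2$. ∎

We also use the General Hypercontractivity Theorem [16, Chapter 10], with exponent $4$ and outcome probabilities at least $1/4$. It gives the following. Let $w_1,\dots,w_L$ be independent signs with mean $t\in[0,1/2]$. Write a function of $w$ as $\varphi=\sum_j\varphi_j$, where $\varphi_j$ is multilinear and homogeneous of degree $j$ in the variables $w_i-t$. The $\varphi_j$ are orthogonal, and
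$$\|\varphi\|_4^2\le\sum_j6^j\|\varphi_j\|_2^2. \tag{2}$$

Write a sample of $R_t$ as the coordinatewise product $\beta w$. Here the $\beta_i\in\{0,1\}$ are independent with mean $\gamma$, and the $w_i$ are independent signs with mean $t$. Put $K=2^{(b-1)/2}$ and define
$$P_\beta(\zeta)=\tilde h(\zeta\beta)=\sum_jc_j\zeta^j,\qquad \Psi_{\beta,t}=\mathbb E_w\Big[\tilde h\big((\beta_i(t+K(w_i-t)))_{i\le L}\big)^2\Big].$$

**Step 1: choosing the defined features.** Call $\beta$ *good* if

1. $|P_\beta(1)|\ge\varepsilon/2$;
2. $\sum_j16^jc_j^2\le2^{142m}$;
3. $\Psi_{\beta,t}\le\tau^{-2}$ for all $t\in\mathcal T$.

We have $\mathbb E_\beta P_\beta(1)=\tilde h(\gamma,\dots,\gamma)$. By (1), the first condition holds with probability at least $\varepsilon/2$.

For the second condition, apply Lemma 11 to $X_i=\zeta\beta_i$ with $|\zeta|=4$, and average over this circle. This gives
$$\mathbb E_\beta\sum_j16^jc_j^2\le\exp(32\gamma^2L)\le e^{96m}\le2^{139m}.$$
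By Markov's inequality, the condition fails with probability at most $2^{-3m}\le\varepsilon/8$.

For the third condition, take $X_i=\beta_i(t+K(w_i-t))$. Its mean is $\gamma t$, and its second moment is $\gamma(t^2+K^2(1-t^2))\le\gamma K^2=1/2$. Lemma 11 gives $\mathbb E_\beta\Psi_{\beta,t}\le e^{6m}$. The condition fails with probability at most $(\Delta+1)e^{6m}\tau^2\le\varepsilon/8$.

Thus $\beta$ is good with probability at least $\varepsilon/4$. Fix a good $\beta$.

**Step 2: lowering the bias.** Let $\Lambda$ be the polynomial of degree at most $\Delta$ that agrees with $P_\beta$ on $\mathcal T$. The second condition gives $|c_j|\le2^{71m}4^{-j}$. By the remainder formula for interpolation,
$$|P_\beta(1)-\Lambda(1)|\le\max_{\xi\in[0,1]}\frac{|P_\beta^{(\Delta+1)}(\xi)|}{(\Delta+1)!}\le\sum_{j>\Delta}\binom j{\Delta+1}|c_j|\le2^{71m}\sum_{j>\Delta}2^{-j}=2^{-4m}\le\frac\varepsilon4 .$$
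Hence $|\Lambda(1)|\ge\varepsilon/4$. The nodes have spacing $1/(d\Delta)$, so the absolute values of the Lagrange basis polynomials at $1$ sum to at most
$$\sum_{j=0}^\Delta\frac{(d\Delta)^\Delta}{j!\,(\Delta-j)!}=\frac{(2d\Delta)^\Delta}{\Delta!}\le(2ed)^\Delta .$$
Since $(3/e)^{75}>2^{10}$, some $t\in\mathcal T$ satisfies
$$|P_\beta(t)|\ge2^{-m-2}(2ed)^{-\Delta}\ge2\tau.$$

**Step 3: anticoncentration.** Fix this $t$, which is at most $1/d\le1/2$, and put $\varphi(w)=\tilde h(\beta w)$. Then
$$\|\varphi\|_2\ge|\mathbb E\varphi|=|P_\beta(t)|\ge2\tau,\qquad\sum_jK^{2j}\|\varphi_j\|_2^2=\Psi_{\beta,t}\le\tau^{-2}.$$
Let $\theta=(\log6)/(b-1)\le3/b$, so that $6^j=(K^{2j})^\theta$. Apply (2), and then Jensen's inequality with the weights $\|\varphi_j\|_2^2/\|\varphi\|_2^2$:
$$\frac{\|\varphi\|_4^2}{\|\varphi\|_2^2}\le\Big(\frac{\Psi_{\beta,t}}{\|\varphi\|_2^2}\Big)^{\theta}\le\tau^{-12/b}.$$
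The Paley–Zygmund inequality now gives
$$\Pr_w[\,|\varphi|\ge\tau\,]\ge\Pr_w\big[\varphi^2\ge\tfrac14\|\varphi\|_2^2\big]\ge\frac9{16}\cdot\frac{\|\varphi\|_2^4}{\|\varphi\|_4^4}\ge\tfrac12\tau^{24/b}=\tfrac12(6d)^{-1800d}.$$

The node $t$ depends on $\beta$, but there are only $\Delta+1$ nodes. So for one of them,
$$\Pr_{\rho\sim R_t}[\,|\tilde h(\rho)|\ge\tau\,]\ge\frac{\varepsilon\,(6d)^{-1800d}}{8(\Delta+1)}\ge\varepsilon\,2^{-O(\sqrt b)}\ge\varepsilon2^{-b}. \qquad ∎$$

## Appendix C. Proof of Proposition 7

Put $q=2^b$ and $u=b/d$. Identify seeds with $[q]^d$ and outputs of $G$ with $[q]^k$. Note that $k=O(d\log d)$, so $k\le b$. All $o(1)$ terms tend to zero with $b$, uniformly in $d$.

### C.1 The task

Let $\kappa$ be the expectation of $\log(1+\gamma\sigma)$ for a sign $\sigma$ with mean $\gamma$. This is a relative entropy, so Pinsker's inequality gives $\kappa\ge\gamma^2/(2\ln2)$. Also $\kappa\le1$. Let $M$ be the least integer with $M\kappa\ge b+2u$. Then
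$$b+2u\le M\kappa\le b+2u+1,\qquad\gamma^2M\le(2\ln2)(2b+1)\le3b. \tag{3}$$

A *block* is a vector $v\in\{\pm1\}^M$. A *biased block* has independent entries with mean $\gamma$. Its density relative to the uniform distribution is $\lambda(v)=\prod_i(1+\gamma v_i)$. Call $v$ *marked* if $\lambda(v)\ge2^{b+u}$. This is a threshold condition on $\sum_iv_i$.

Let $\Omega$ be the set of pairs $(x,y)$, where $x$ consists of signs $x_{j,s}$ and $y$ consists of blocks $y_{i,s}$, for $j\in[k]$, $i\in[d]$ and $s\in[q]$. Let $\mathrm{dec}(y)_i$ be the least $s$ such that $y_{i,s}$ is marked, or $1$ if there is none. Define
$$\chi_a(x)=\prod_{j=1}^kx_{j,a_j}\quad(a\in[q]^k),\qquad f_0(x,y)=\chi_{G(\mathrm{dec}(y))}(x).$$

Put $c=2^{-4b}$ and $r=2m/c$. The function $f$ on $\Omega^r$ is the product of $r$ copies of $f_0$ on disjoint features. It has $r(kq+dqM)\le2^{8b}$ features. It is computed by a circuit, and hence by an MLP, of size $\mathrm{poly}(2^b,S)$.

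### C.2 A planted distribution

We first hide the distributions $R_t$ inside an almost uniform block.

**Lemma 12.** *There is a distribution $B$ on $\{-1,0,1\}^M$ such that:*

*(a) $B\ge2^{-5u}(\Delta+1)^{-1}R_t$ pointwise, for every $t\in\mathcal T$;*

*(b) a uniform completion of a sample of $B$ is within total variation distance $2^{-2b}$ of a uniform block.*

*Proof.* Let $\pi=2^{-5u}$, and let $\bar R$ be the average of the $R_t$ over $t\in\mathcal T$. A uniform completion of a sample of $R_t$ has density $\lambda_t(v)=\prod_i(1+\gamma tv_i)$. Let $\nu$ be the average of the $\lambda_t$, and let $\nu'=\max(0,1-\pi\nu)$. Then $\mathbb E\nu'\ge1-\pi$.

With probability $\pi$, the distribution $B$ samples from $\bar R$. Otherwise it samples a fully defined block with density $\nu'/\mathbb E\nu'$. Property (a) is immediate.

The completed block has density at most $\pi\nu+\nu'=\max(1,\pi\nu)$. Its distance from uniform is therefore at most
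$$\mathbb E\max(0,\pi\nu-1)\le\mathbb E[(\pi\nu)^d]\le\pi^d\max_t\mathbb E[\lambda_t^d].$$
Since $dt\le1$, we have $\mathbb E[\lambda_t^d]\le\cosh(\gamma)^M\le e^{\gamma^2M/2}\le2^{3b}$ by (3). Also $\pi^d=2^{-5b}$. This proves (b). ∎

The *planted experiment* chooses $z\in[q]^d$ and $x$ uniformly, and then draws the blocks independently. The $d$ *selected* blocks $y_{i,z_i}$ are biased. For every other block, it draws $\rho_{i,s}$ from $B$ and lets $y_{i,s}$ be a uniform completion of $\rho_{i,s}$. Define two signed measures on $\Omega$:
$$F(\omega)=\frac{f_0(\omega)}{|\Omega|},\qquad N(\omega)=\mathbb E_{\rm planted}\big[\chi_{G(z)}(x)\,\mathbf 1[(x,y)=\omega]\big].$$
We write $\|\cdot\|_1$ for the sum of absolute values, and $\langle g,N\rangle$ for $\sum_\omega g(\omega)N(\omega)$.

**Lemma 13.** $\|F-cN\|_1\le1-c/2$.

*Proof.* Modify the experiment so that the unselected blocks are exactly uniform. By Lemma 12(b), this changes $N$ by at most $2dq2^{-2b}=o(1)$ in norm. In the modified experiment, the outcome $(z,x,y)$ has probability
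$$\frac{1}{q^d\,|\Omega|}\prod_{i=1}^d\lambda(y_{i,z_i}).$$

Let $E$ be the event that no unselected block is marked and that $b+u\le\log\lambda(y_{i,z_i})\le b+3u+1$ for all $i$. By Markov's inequality, a uniform block is marked with probability at most $2^{-b-u}$. For a selected block, $\log\lambda$ has mean $M\kappa$. It is a sum of $M$ independent terms, each lying in an interval of length at most $3\gamma$. Hoeffding's inequality and (3) give
$$\Pr[\text{not }E]\le d\,2^{-u}+2d\exp\Big(-\frac{2u^2}{27b}\Big)=o(1),$$
because $u^2/b=b/d^2\ge\log^2b$.

Let $N_E$ be the contribution of the outcomes in $E$ to the modified signed measure. Then $\|N-N_E\|_1=o(1)$. On $E$ we have $z=\mathrm{dec}(y)$. So at most one seed contributes to $N_E(\omega)$, and it contributes with the sign $f_0(\omega)$. Moreover,
$$|N_E(\omega)|\le\frac{2^{(3u+1)d}}{|\Omega|}\le\frac{|F(\omega)|}{c}.$$
It follows that $\|F-cN_E\|_1=1-c\Pr[E]$. Thus $\|F-cN\|_1\le1-c(1-o(1))\le1-c/2$. ∎

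### C.3 From the uniform to the planted distribution

Let $J=F-cN$. By telescoping,
$$F^{\otimes r}=J^{\otimes r}+\sum_{j=1}^rJ^{\otimes(j-1)}\otimes cN\otimes F^{\otimes(r-j)}.$$
Let $A$ be the maximum of $|\langle g_0,N\rangle|$ over the functions $g_0$ obtained from $g$ by fixing all features in all copies but one. Since $\|F\|_1=1$, Lemma 13 gives
$$5\varepsilon\le|\langle g,F^{\otimes r}\rangle|\le(1-c/2)^r+cA\sum_{j\ge1}(1-c/2)^{j-1}\le e^{-m}+2A.$$
Hence some such $g_0$ satisfies $|\langle g_0,N\rangle|\ge2\varepsilon$. Fix it. A counting query about $g_0$ is a counting query about $g$ with more defined features.

### C.4 The test

Put $h_a(y)=\mathbb E_x[g_0(x,y)\chi_a(x)]$, which lies in $[-1,1]$. Condition on $z$ and on the partial instances $\rho_{i,s}$ of the unselected blocks. Substituting the latter into $\tilde h_{G(z)}$ leaves a function $h$ of the $L=dM$ selected features. It takes values in $[-1,1]$, and $\gamma^2L\le3m$ by (3).

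By construction, $\langle g_0,N\rangle$ is the expectation of $\tilde h(\gamma,\dots,\gamma)$ over the conditioning. By (1), with probability at least $\varepsilon$ the function $h$ satisfies the hypothesis of Proposition 6.

Now draw partial instances for the selected blocks from $B$ as well. By Lemma 12(a), for every $t\in\mathcal T$, their joint distribution is pointwise at least
$$2^{-5b}(\Delta+1)^{-d}R_t\ge2^{-6b}R_t,$$
where $R_t$ is taken on all $L$ features. Let $\rho$ be the resulting partial instance for the whole of $y$. Proposition 6 gives
$$\Pr_{z,\rho}\big[\,|\tilde h_{G(z)}(\rho)|\ge\tau\,\big]\ge\varepsilon\cdot\varepsilon2^{-b}\cdot2^{-6b}=\varepsilon^22^{-7b}.$$
Whatever $z$ is, the blocks of $\rho$ are independent samples of $B$. So $\rho$ is independent of $z$, and we can fix one $\rho$ for which the same bound holds over $z$ alone.

Put $H(a)=\tilde h_a(\rho)$. For $\sigma\in\{\pm1\}^k$, let $x^{a,\sigma}$ be the partial instance that sets $x_{j,a_j}=\sigma_j$ for each $j$ and leaves the rest of $x$ undefined. Then
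$$H(a)=\mathbb E_x[\tilde g_0(x,\rho)\chi_a(x)]=2^{-k}\sum_{\sigma}\sigma_1\cdots\sigma_k\;\tilde g_0(x^{a,\sigma},\rho).$$
The advice consists of $\rho$ and the values that define $g_0$. With $2^k\le2^b$ queries of error $\tau/4$, the test estimates $H(a)$ within $\tau/4$. It accepts if the estimate has absolute value at least $3\tau/4$.

The test accepts whenever $|H(a)|\ge\tau$. So it accepts $G(z)$ with probability at least $\varepsilon^22^{-7b}$.

It accepts only if $|H(a)|\ge\tau/2$. The functions $\chi_a$ are orthonormal and $|\tilde g_0(x,\rho)|\le1$, so $\sum_aH(a)^2\le1$. Hence it accepts at most $4\tau^{-2}\le2^{kb-m}$ strings. ∎

## Appendix D. Proof of Theorems 2 and 3

**Theorem 2.** For large $n$, let $b=\lfloor(\log n)/8\rfloor$.

- For the first statement, take $d=\lfloor\sqrt b/\log b\rfloor$. Then $m^\alpha/b\to\infty$, since $\alpha>2/3$.
- For the second, let $d\le\sqrt b/\log b$ tend to infinity slowly enough that $\tau/4\ge\eta(n)$. This is possible because $\log(1/\tau)=75bd\log(6d)$ and $\eta$ is negligible.

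In both cases, stretch the generator to output length $m^2$ and truncate it to $kb$ bits. Its security at seed length $m=bd$ is superpolynomial in $n$, and $2^{-m}$ is negligible in $n$. Let $f_n$ be the MLP of Proposition 7, padded to $n$ features with features that it ignores. It has polynomial size.

Suppose that polynomial-size models $g_n$ from a tractable class satisfy $|\mathbb E[f_ng_n]|\ge5n^{-C}$, for a constant $C$ and infinitely many $n$. Average $g_n$ over the padding, which amounts to leaving those features undefined in every query. Apply Proposition 7 with $\varepsilon=n^{-C}$. Hardwire the advice and the description of $g_n$, and answer the queries with the polynomial-time algorithm for the class. The result is a circuit of size $\mathrm{poly}(n)$ with distinguishing advantage at least
$$n^{-2C}2^{-7b}-2^{-m}\ge1/\mathrm{poly}(n).$$
This contradicts the security of the generator. ∎

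**Theorem 3.** Take a polynomially secure generator with $m=\lfloor\sqrt n/2\rfloor$ and $\ell=m^2$. Let $f_n$ be the function of Proposition 5, padded to $n$ features. As above, a non-negligible correlation with polynomial-size models that have tractable WCC gives a polynomial-size distinguisher with non-negligible advantage. So the task resists WCC. It also resists SHAP, because WCC reduces to SHAP. ∎

Both arguments use only polynomial-size circuits for the queries. They therefore cover randomized algorithms too, after reducing the error probability and fixing the random bits.

## Appendix E. Proof of Proposition 8

Varying any $p-1$ features makes $\mathrm{wt}$ take every residue modulo $p$. So if a partial instance has at least $p-1$ undefined features, each label occurs on at least a $2^{-(p-1)}$ fraction of its completions.

It follows that a sufficient reason has at most $p-2$ undefined features. It also follows that, if the label of $x$ can be changed at all, it can be changed with at most $p-1$ flips. Exhaustive search therefore solves CSR, MSR and MCR with $n^{O(p)}$ evaluations.

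To count positive completions, enumerate them if fewer than $p-1$ features are undefined. Otherwise their fraction is at least $2^{-(p-1)}$, and sampling gives an FPRAS.

Finally, each instance $x$ satisfies $f_{p,r}(x)\ne f(x)$ for exactly one residue $r$. Averaging over $r$ proves the last claim. ∎

## Appendix F. Proof of Propositions 9 and 10

**Proposition 9.** The pre-activation $s_i$ of each hidden neuron is an integer of absolute value at most $SW$. Let $g_{ij}$ be the perceptron that outputs $1$ exactly when $s_i\ge j$. Then
$$\mathrm{relu}(s_i)=\sum_{j=1}^{SW}\frac{1+g_{ij}}2 .$$
Let $s$ be the pre-activation of the output neuron. It is an integer, and $f=1$ exactly when $s\ge0$. So $f\cdot(2s+1)\ge1$ everywhere.

The function $2s+1$ is a linear combination of the $g_{ij}$ and the constant $1$. The absolute values of its coefficients sum to at most $2S^2W^2+2W+1\le5S^2W^2$. Taking expectations, one of these perceptrons, or its negation, has correlation at least $1/(5S^2W^2)$ with $f$. All of them have integer weights and bias of absolute value at most $3SW$. ∎

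**Proposition 10.** Use the local generator in Proposition 5, with $m=\lfloor(n/2)^{1/(1+\delta)}\rfloor$, and pad to $n$ features. The proof of Theorem 3 shows that this task resists WCC and SHAP. It remains to build the network.

We have $f=(-1)^s$, where $s$ counts the indices $j$ with $G(z)_j=1$ and $x_j=-1$. By locality, $s$ is a sum of $O(\ell)$ indicators of conjunctions of boundedly many literals. The indicator of a conjunction of $\pm1$-valued literals $l_1,\dots,l_e$ is $\mathrm{relu}(l_1+\dots+l_e-e+1)$. These neurons form the first hidden layer.

The second hidden layer computes $\mathrm{relu}(s-i)$ for $0\le i<\ell$. For integers $0\le s\le\ell$,
$$s\bmod2=\mathrm{relu}(s)+2\sum_{i=1}^{\ell-1}(-1)^i\,\mathrm{relu}(s-i).$$
The output neuron returns $1$ exactly when the negative of this quantity is at least $0$. The network has $O(n)$ neurons, and its weights and biases are integers of absolute value $O(n)$. ∎
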